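# THE MIXING PROPERTIES OF QUANTIZED GAUSSIAN SEQUENCES AND OF FUNCTIONS OF FRACTIONAL GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

> Let $(X_j)$ be a stationary Gaussian sequence with covariances $r(k)$, whose spectral density $f$ is bounded away from zero on some interval. Let $G$ be a step function with uniformly separated jumps, such as an indicator $1\{\cdot\le x\}$ or rounding. We show that the maximal correlation and absolute regularity coefficients of $G(X_j)$ are at most a constant times those of $X_j$ plus independent white noise. In particular, $G(X_j)$ is strongly mixing whenever $\sum|r(k)|<\infty$, even if $(X_j)$ is deterministic. When the level sets of $G$ have Hermite rank 1, $G(X_j)$ is $\rho$-mixing if and only if $\log(1+f)$ has vanishing mean oscillation. If, in addition, $f$ is bounded, $G(X_j)$ is absolutely regular if and only if $\sum kr(k)^2<\infty$. For fractional Gaussian noise with $H<1/2$ and any measurable $G$, the sequence $G(X_j)$ is strongly mixing if and only if $G$ is not essentially injective.

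*AMS subject classifications.* Primary 60G10, 60G15; secondary 60F05, 60G22.

*Key words and phrases.* Strong mixing, maximal correlation, absolute regularity, Gaussian subordination, Hermite rank, quantization.

**1. Introduction.** Limit theorems for a stationary sequence $(Y_j)$ are often proved in one of two ways. One can assume a mixing condition [see Bradley (2005)], or one can assume that $Y_j=G(X_j)$ with $(X_j)$ Gaussian and expand in Hermite polynomials. Dehling and Taqqu (1989) applied the second method to the indicators $1\{Y_j\le x\}$ that make up the empirical process. Under long-range dependence their limit has dependent increments, which rules out strong mixing, as in Rosenblatt (1961). When the covariances are summable, the limits are those of weakly dependent data [see Breuer and Major (1983) and Csörgő and Mielniczuk (1996)]. Yet $(X_j)$ need not then be mixing. It can even be a function of its remote past.

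We ask when the indicators themselves are mixing. Engineers have long treated fine quantization as additive white noise [see Bennett (1948)]. We will see that, as far as mixing is concerned, this picture is correct at every fixed resolution.

Let $(X_j)_{j\in\mathbf Z}$ be a stationary Gaussian sequence with mean 0, variance 1 and covariances
$$r(k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda.\tag{1.1}$$
For random elements $U$ and $V$, let $\rho(U,V)$ be the largest correlation between a function of $U$ and a function of $V$. Let $\beta(U,V)$ be the total variation distance $d_{TV}$ between their joint law and the product of their marginals. Restricting the supremum in $d_{TV}$ to product sets gives $\alpha(U,V)$.

Write $Y_A=(Y_j)_{j\in A}$. The coefficients of $(Y_A,Y_B)$ for $A=(-\infty,0]$ and $B=[n,\infty)$ are denoted $\alpha(n)$, $\rho(n)$ and $\beta(n)$. The sequence is *strongly mixing*, *$\rho$-mixing* or *absolutely regular* if the corresponding coefficient tends to 0. Each of the last two properties implies the first. Finally, $\rho^*(n)$ is the supremum of $\rho(Y_A,Y_B)$ over all sets $A,B$ at distance at least $n$.

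For the Gaussian sequence itself the theory is complete [see Bradley (2005), Theorem 7.1]. Linear functions suffice to compute $\rho$, and strong mixing is equivalent to $\rho$-mixing [Kolmogorov and Rozanov (1960)]. By Helson and Sarason (1967) and Sarason (1975), it holds if and only if
$$f=|P|^2e^h,\qquad h\in\mathrm{VMO},\tag{1.2}$$
where $P$ is a trigonometric polynomial and VMO is the class of functions of vanishing mean oscillation. Absolute regularity holds if and only if, moreover, $\sum|k||\hat h(k)|^2<\infty$ [see Ibragimov and Rozanov (1978)]. The functions $e^{\pm h}$ belong to every $L^p$, $p<\infty$. Hence a single zero of $f$ of fractional order destroys mixing.

Much less is known about $G(X_j)$ when $(X_j)$ is not mixing. Bai and Taqqu (2016) showed that summable covariances of $G(X_j)$ do not imply strong mixing. In the other direction, the normal comparison inequality [Piterbarg (1996), Chapter 1] shows that indicators of half-lines are mixing if $\sum k|r(k)|<\infty$. See Beliaev, Muirhead and Rivera (2020) for a continuous analogue. That condition fails for every fractional Gaussian noise with $H\ne1/2$, and the inequality does not control $\rho$.

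Unless stated otherwise, we assume that
$$f\ge c>0\quad\text{a.e. on some interval.}\tag{1.3}$$
The interval can be arbitrarily short, and $f$ is unrestricted elsewhere.

DEFINITION. $G:\mathbf R\to\mathbf R$ is a *step function* if it is constant on each component of $\mathbf R\setminus T$, where the points of $T$ are at least some $\Delta>0$ apart. Following Dehling and Taqqu (1989), its level sets have *Hermite rank* 1 if $E[1\{G(X_0)\le x\}X_0]\neq0$ for some $x$. This holds for every monotone $G$ that is not a.e. constant.

Put $Y_j=G(X_j)$ and $X_j^+=X_j+\xi_j$, where the $\xi_j$ are i.i.d. $N(0,1)$ and independent of $(X_j)$. Thus $(X_j^+)$ has spectral density $1+f$. Let $R_{AB}=(r(i-j))_{i\in A,j\in B}$ and $R_A=R_{AA}$. The operator and Hilbert–Schmidt norms are written $\|\cdot\|$ and $\|\cdot\|_2$.

THEOREM 1.1. *Assume (1.3) and let $G$ be a step function. There is a constant $K$, depending only on $f$ and $\Delta$, such that for all disjoint $A,B\subset\mathbf Z$,*
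$$\rho(Y_A,Y_B)\le K\rho(X^+_A,X^+_B),\qquad\beta(Y_A,Y_B)\le K\beta(X^+_A,X^+_B),\tag{1.4}$$
*and*
$$\rho(Y_A,Y_B)\le K\|R_{AB}\|,\qquad\beta(Y_A,Y_B)\le K\|R_{AB}\|_2.\tag{1.5}$$

For Hermite rank 1 these bounds lead to exact criteria.

THEOREM 1.2. *Assume (1.3) and let $G$ be a step function whose level sets have Hermite rank 1.*

(a) *$(Y_j)$ is $\rho$-mixing if and only if $\log(1+f)\in\mathrm{VMO}$.*

(b) *If $\sum|r(k)|^m<\infty$ for some $m$, the same condition is necessary and sufficient for strong mixing.*

(c) *If $f$ is bounded, $(Y_j)$ is absolutely regular if and only if $\sum_{k\ge1}kr(k)^2<\infty$.*

For fractional Gaussian noise with $H<1/2$, any loss of information is enough to produce mixing. Call $G$ *essentially injective* if $h(G(x))=x$ a.e. for some Borel function $h$.

THEOREM 1.3. *Let $(X_j)$ be fractional Gaussian noise with $0<H<1/2$ and let $G$ be any Borel function. If $G$ is essentially injective, $(Y_j)$ is not strongly mixing. Otherwise it is absolutely regular.*

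REMARK. We do not know whether (1.3) can be dropped, and we prove no converse to Theorem 1.1 for higher Hermite ranks. For unbounded $f$, (1.4) gives absolute regularity when $h=\log(1+f)$ satisfies $\sum|k||\hat h(k)|^2<\infty$. We prove necessity only for bounded $f$.

EXAMPLE 1. Fractional Gaussian noise with $H<1/2$ has $r(k)\sim-ck^{2H-2}$. By (1.5), every step function of it satisfies $\rho^*(n)+\beta(n)=O(n^{2H-1})$.

EXAMPLE 2. Let $f(\lambda)$ be proportional to $(1-|\lambda|)_+$, so that $r(k)=4k^{-2}\sin^2(k/2)$. Since $f$ vanishes on an interval, the values of $X_j$ on any half-line determine the whole sequence. Nevertheless, the signs of the $X_j$, or their values rounded to any fixed precision, satisfy $\rho^*(n)+\beta(n)=O(1/n)$. Noninjectivity alone is not enough here. The spectral density of $(X_j^2)$ also vanishes on an interval, so that sequence is deterministic.

EXAMPLE 3. For fractional Gaussian noise with $H>1/2$, the function $1+f$ is not in every $L^p$. Step functions of rank 1 are therefore not strongly mixing, in agreement with the limit found by Dehling and Taqqu (1989). The differences $X_{j+1}-X_j$, however, have covariances $O(k^{2H-4})$. Hence the indicators $1\{X_{j+1}>X_j\}$ satisfy $\rho^*(n)+\beta(n)=O(n^{2H-3})$.

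*Structure of the paper.* Section 2 gives two applications. In Section 3 we prove a gradient inequality for step functions, which is our main tool. Theorems 1.1 and 1.2 are deduced from it in Section 4. Section 5 proves Theorem 1.3 by applying a reduction principle to a dual, long-range dependent sequence.

**2. Applications to interlaced mixing and the central limit theorem.** When the level sets have Hermite rank 1, choose $x$ as in the definition and put
$$\psi=1\{G(\cdot)\le x\}-P(Y_0\le x),\qquad J_q=E\psi(X_0)H_q(X_0),$$
where $H_q$ is the $q$th Hermite polynomial. Then $J_1\ne0$ and
$$E\psi(X_0)\psi(X_k)=J_1^2r(k)+\tilde r(k),\qquad\tilde r(k)=\sum_{q\ge2}\frac{J_q^2}{q!}r(k)^q.\tag{2.1}$$
The function $\tilde r$ is nonnegative definite, and $|\tilde r|\le r^2$.

Kolmogorov and Rozanov (1960) proved mixing when $f$ is continuous and *positive*. After quantization, positivity is not needed. In the first corollary neither (1.1) nor (1.3) is assumed.

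COROLLARY 1. *Let $(X_j)$ be any stationary standard Gaussian sequence and let $G$ be a step function. If $(X_j)$ has a continuous spectral density, in particular if $\sum|r(k)|<\infty$, then $(Y_j)$ satisfies $\rho^*(n)\to0$. The converse holds if the level sets of $G$ have Hermite rank 1.*

PROOF. A continuous $f$ satisfies (1.3). If $A$ and $B$ are at distance at least $n$, subtracting from $f$ a trigonometric polynomial $P$ of degree less than $n$ leaves $R_{AB}$ unchanged. By (1.5), $\rho^*(n)\le K\inf_P\sup|f-P|\to0$.

Conversely, a square-integrable stationary sequence with $\rho^*(n)\to0$ has a continuous spectral density [Bradley (1992)]. Apply this to $\psi(X_j)$. By (2.1), $(X_j)$ has a bounded spectral density $f$. Hence $\sum r(k)^2<\infty$, so $\tilde r$ is summable, and (2.1) shows that $f$ is continuous. □

The Breuer–Major theorem concerns functions of a bounded number of observations. For quantized data the blocks can have any length.

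COROLLARY 2. *Let $f$ be continuous and let $G$ be a step function. For each $N$, let $B_{N,1}<\cdots<B_{N,k_N}$ be disjoint nonempty finite intervals, and let $\zeta_{N,l}$ be a centered, square-integrable function of $Y_{B_{N,l}}$. Put $\sigma_N^2=\operatorname{Var}\sum_l\zeta_{N,l}$. Then, with $C$ depending only on $f$ and $\Delta$,*
$$C^{-1}\sum_lE\zeta_{N,l}^2\le\sigma_N^2\le C\sum_lE\zeta_{N,l}^2.\tag{2.2}$$
*If $\sigma_N>0$ and the array $\zeta_{N,l}/\sigma_N$ satisfies Lindeberg's condition, then $\sigma_N^{-1}\sum_l\zeta_{N,l}$ converges in distribution to $N(0,1)$.*

PROOF. By approximation, it suffices to prove (2.2) for the cell functions of Section 3. By (3.1) and Theorem 3.1, the variance of a cell function is comparable to $\int_0^1e(s)\,ds$. This integral is additive over functions of disjoint sets of coordinates, which gives (2.2).

Theorem 2.1 of Peligrad (1996) gives asymptotic normality for a centered Lindeberg array under three conditions. The quantity $\sigma_N^{-2}\sum_lE\zeta_{N,l}^2$ must be bounded and, uniformly over the rows, one needs $\alpha(n)\to0$ and $\lim_n\rho^*(n)<1$. These follow from (2.2) and Corollary 1. □

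REMARK. The corollary fails without quantization. In Example 2 one can choose the blocks so long that every $\zeta_{N,l}$ is close to $\operatorname{sgn}X_0$.

**3. The gradient inequality.** In Sections 3 and 4 we assume (1.3). Fix a finite $V\subset\mathbf Z$ and write $R=R_V$, which is positive definite. Let $W(t)=(W_i(t))_{i\in V}$ be a Brownian motion with covariance $tR$, and identify $X_V$ with $W(1)$. For a bounded measurable $\Phi$ on $\mathbf R^V$ and $0<s\le1$, put
$$P_s\Phi(w)=E\Phi(w+W(s)),\qquad g(s)=g^\Phi(s)=\nabla P_s\Phi(W(1-s)).$$
The process $g(s)$ is a martingale as $s$ decreases. Itô's formula gives the classical representation
$$\operatorname{Cov}(\Phi(X_V),\Psi(X_V))=\int_0^1E\langle g^\Phi(s),Rg^\Psi(s)\rangle\,ds.\tag{3.1}$$
The functions
$$d(s)=E\langle g(s),Rg(s)\rangle,\qquad e(s)=E|g(s)|^2$$
are nonincreasing. Here $|\cdot|$ is the Euclidean norm.

For each $i\in V$, let $T_i$ be a nonempty finite set whose points are at least $\Delta$ apart. We call $\Phi$ a *cell function* if it is constant on each open box cut out by the hyperplanes $x_i=\tau$, $\tau\in T_i$.

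THEOREM 3.1 (Gradient inequality). *There is a constant $K$, depending only on $f$ and $\Delta$, such that for every $V$ and every cell function $\Phi$,*
$$\int_0^1e(s)\,ds\le K\operatorname{Var}\Phi(X_V).\tag{3.2}$$

For general $\Phi$, (3.2) would require $R\ge K^{-1}I$. For a cell function, $g_i(s)$ is small unless $W_i$ is close to $T_i$. Thus $g(s)$ is nearly sparse, and $R$ is bounded below on sparse vectors, as in the inequality of Ingham (1936). The difficulty is that $g(s)$ might be concentrated on the rare events where sparsity fails. The martingale property will exclude this.

In this section $C$ denotes constants depending only on $f$ and $\Delta$. Let $\phi_v$ be the $N(0,v)$ density. If the points of $T$ are at least $\Delta/2$ apart, then
$$\sup_y\sum_{\tau\in T}\phi_v(y-\tau)\le Cv^{-1/2},\qquad0<v\le2.\tag{3.3}$$
There is also a $\gamma\in(0,1]$ such that
$$R_A\ge\gamma I\quad\text{whenever }A\text{ has at most three points}.\tag{3.4}$$
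Indeed, along a subsequence of any sequence of such sets, each distance between points is constant or tends to infinity. Since $r(k)\to0$, the matrices converge to a block diagonal matrix whose blocks are positive definite.

Let $D_{i,\tau}\Phi$ be the jump of $\Phi$ across $x_i=\tau$. It is a function of the other coordinates.

LEMMA 3.1. *Let $i\in V$, $0<s<1$ and $U=W_i(1-s)$. Then*
$$g_i(s)=\sum_{\tau\in T_i}b_\tau\phi_s(U-\tau),\tag{3.5}$$
*where $(b_\tau)$ is independent of $U$ and $Eb_\tau^2\le E[(D_{i,\tau}\Phi(X_V))^2\mid X_i=\tau]$.*

PROOF. Let $R_i$ be the $i$th column of $R$. The process $W^\perp=W-W_iR_i$ is independent of $W_i$. Up to a function not involving $x_i$, $\Phi$ equals $\sum_\tau1\{x_i>\tau\}D_{i,\tau}\Phi$ a.e. Conditioning on $W_i(s)$ and differentiating gives
$$\partial_iP_s\Phi(w)=\sum_\tau\phi_s(w_i-\tau)\,ED_{i,\tau}\Phi\big(w-w_iR_i+\tau R_i+W^\perp(s)\big).$$
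Thus (3.5) holds with
$$b_\tau=E\big[D_{i,\tau}\Phi(\tau R_i+W^\perp(1))\mid W^\perp(1-s)\big].$$
The bound follows from Jensen's inequality. □

Let $a\ge1$ be a parameter. For $s\le1/2$ put $\kappa=2(1-s)/(2-s)\in[2/3,1]$. Call the site $i\in V$ *active at* $s$ if
$$\operatorname{dist}(W_i(1-s),\kappa T_i)\le a\sqrt s.$$
Join two active sites when their distance is at most $a$. Call a site *crowded* if it is active and its connected component has at least three sites.

LEMMA 3.2. *There is an $s_0=s_0(a,\Delta)\le1/2$ such that, for $s\le s_0$,*
$$\sum_\tau c_\tau^2Eb_\tau^2\le2Eg_i(s)^2,\qquad\text{where }c_\tau^2=(4\pi s)^{-1/2}\phi_{1-s/2}(\tau),\tag{3.6}$$
*and*
$$E\big[g_i(s)^21\{i\text{ is not active at }s\}\big]\le4e^{-a^2}Eg_i(s)^2.\tag{3.7}$$

PROOF. Completing the square gives
$$\phi_s(u-\tau)\phi_{1-s}(u)^{1/2}=c_\tau h_\tau(u),\qquad h_\tau(u)=(\pi\kappa s)^{-1/4}e^{-(u-\kappa\tau)^2/(2\kappa s)}.$$
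The $h_\tau$ are positive, and $\int h_\tau h_{\tau'}\,du=e^{-\kappa(\tau-\tau')^2/(4s)}$. Choose $s_0$ so that, for $s\le s_0$, the off-diagonal row sums of this Gram matrix are at most $e^{-a^2}$, which is less than $1/2$. Then for all real $(y_\tau)$,
$$\int\Big(\sum y_\tau h_\tau\Big)^2du\ge\frac12\sum y_\tau^2.$$

On the set $F=\{u:\operatorname{dist}(u,\kappa T_i)>a\sqrt s\}$ we have $\int_Fh_\tau^2\,du\le e^{-a^2}$. Hence
$$\int_F\Big(\sum y_\tau h_\tau\Big)^2du\le2e^{-a^2}\sum y_\tau^2.$$
Apply both inequalities conditionally on $(b_\tau)$, with $y_\tau=c_\tau b_\tau$. □

LEMMA 3.3. *For $s\le s_0$,*
$$E\sum_ig_i(s)^21\{i\text{ is not crowded at }s\}\le Cd(s)+Ca^{-30}e(s).$$

PROOF. Take a smooth nonnegative function supported in the interval of (1.3), and let $p(k)$ be its Fourier coefficients, normalized so that $p(0)=1$. Then $p$ decreases faster than any power, and $p_*=\sup_{k\ne0}|p(k)|<1$. By Parseval's identity,
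$$|p*x|^2\le C\langle x,Rx\rangle,\qquad x\in\mathbf R^V,$$
where $x$ is extended by 0 to $\mathbf Z$.

Let $x=g(s)$. Write $x'$ for its restriction to the inactive sites and $x''$ for its restriction to the active sites that are not crowded. A site $i$ of the latter kind has at most one other site $i'$ in its component. Omitting the term in $i'$ if there is none,
$$x_i=(p*x)_i-p(i-i')x_{i'}-\sum_{|i-j|\le a}p(i-j)x'_j-\sum_{|i-j|>a}p(i-j)x_j.$$
Taking Euclidean norms over these $i$ yields
$$(1-p_*)|x''|\le|p*x|+C|x'|+Ca^{-15}|x|.$$
Finally, $E|x'|^2\le4e^{-a^2}e(s)$ by (3.7). □

PROOF OF THEOREM 3.1. Let $0<\theta\le1/2$, $a=\theta^{-1/20}$ and $s\le s_0(a,\Delta)$. Let $\mathcal F$ be the $\sigma$-field generated by $W$ up to time $1-s$.

By (3.4), any three coordinates of $W(1-\theta s)-W(1-s)$ are distributed as three independent $N(0,\gamma s/2)$ variables plus an independent vector. By (3.3), the conditional probability given $\mathcal F$ that three given sites are all active at $\theta s$ is therefore at most $(Ca\sqrt\theta)^3$. A crowded site has two other active sites within distance $2a$. Thus
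$$P(i\text{ is crowded at }\theta s\mid\mathcal F)\le Ca^5\theta^{3/2}=C\theta^{5/4}.\tag{3.8}$$

Now $g_i(s)=E[g_i(\theta s)\mid\mathcal F]$. Split this expectation according to whether $i$ is crowded at $\theta s$. The conditional Cauchy–Schwarz inequality and (3.8) give
$$Eg_i(s)^2\le2E\big[g_i(\theta s)^21\{i\text{ is not crowded at }\theta s\}\big]+C\theta^{5/4}Eg_i(\theta s)^2.$$
Sum over $i$ and apply Lemma 3.3. Since $a^{-30}=\theta^{3/2}$,
$$e(s)\le Cd(\theta s)+C\theta^{5/4}e(\theta s).$$
Integrating and using (3.1), we obtain
$$\int_0^{s_0}e(s)\,ds\le C\theta^{-1}\operatorname{Var}\Phi(X_V)+C\theta^{1/4}\int_0^{s_0}e(s)\,ds.$$

The integral is finite by (3.1), because $R$ is positive definite. Fix $\theta$ so that $C\theta^{1/4}\le1/2$ and absorb the last term. Since $e$ is nonincreasing, $\int_0^1e\le s_0^{-1}\int_0^{s_0}e$, and (3.2) follows. □

For absolute regularity we need a pointwise version.

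LEMMA 3.4. *Let $0<s\le1$, $w\in\mathbf R^V$ and $y=\nabla P_s\Phi(w)$, where $\Phi$ is a cell function. Put $\omega_i=\sum_{\tau\in T_i}e^{-(w_i-\tau)^2/(3s)}$. Then*
$$\langle y,Ry\rangle+\sum_i\frac{y_i^2}{\omega_i}\le\frac CsP_s(\Phi^2)(w).$$

PROOF. The jumps of $\Phi(w+\sqrt s\,\cdot)$ are still at least $\Delta$ apart, so we may take $s=1$ and $w=0$. Then $\langle y,Ry\rangle=d(1)\le\operatorname{Var}\Phi(X_V)$.

Use (3.5) at the value $s_0$ fixed in the preceding proof. Since $y_i=Eg_i(s_0)=\sum_\tau\phi_1(\tau)Eb_\tau$, (3.6) gives
$$y_i^2\le2Eg_i(s_0)^2\sum_\tau\frac{\phi_1(\tau)^2}{c_\tau^2}\le C\omega_iEg_i(s_0)^2.$$
It remains to note that $s_0e(s_0)\le K\operatorname{Var}\Phi(X_V)$ by Theorem 3.1. □

**4. Proofs of Theorems 1.1 and 1.2.** We use Theorem 1.1 of Devroye, Mehrabian and Reddad (2018). It states that, for positive definite $\Sigma\ne\Sigma'$,
$$\frac1{100}\le\frac{d_{TV}(N(0,\Sigma),N(0,\Sigma'))}{\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_2\}}\le\frac32.\tag{4.1}$$

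PROOF OF THEOREM 1.1. Both $\rho$ and $\beta$ are continuous along increasing sequences of $\sigma$-fields. We may therefore assume that $A$, $B$ and the set of jumps are finite. All functions of the $Y_j$ are then cell functions.

Let $\Phi$ depend on the coordinates in $A$ and $\Psi$ on those in $B$. For vectors $u$ and $v$ supported in $A$ and $B$,
$$|\langle u,Rv\rangle|\le\rho(X_A^+,X_B^+)\,\langle u,(I+R)u\rangle^{1/2}\langle v,(I+R)v\rangle^{1/2}.$$
Insert this in (3.1). The Cauchy–Schwarz inequality and Theorem 3.1 give
$$|\operatorname{Cov}(\Phi,\Psi)|\le(1+K)\,\rho(X_A^+,X_B^+)\,(\operatorname{Var}\Phi\operatorname{Var}\Psi)^{1/2}.$$
Since $\rho(X_A^+,X_B^+)\le\|R_{AB}\|$, both bounds on $\rho$ follow.

We turn to $\beta$. Put
$$L=(I+R_A)^{-1}R_{AB}(I+R_B)^{-1},\qquad\mu=\|(I+R_A)^{1/2}L(I+R_B)^{1/2}\|_2.$$
Then
$$R_{AB}=R_ALR_B+R_AL+LR_B+L\tag{4.2}$$
and
$$\mu^2=\|R_A^{1/2}LR_B^{1/2}\|_2^2+\|R_A^{1/2}L\|_2^2+\|LR_B^{1/2}\|_2^2+\|L\|_2^2.\tag{4.3}$$
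We have $\mu\le\|R_{AB}\|_2$, and $\beta(X_A^+,X_B^+)\ge\min(1,\mu)/100$ by (4.1). It thus suffices to prove $\beta(Y_A,Y_B)\le C\mu$ when $\mu\le1/2$.

Let $S_0$ and $S_1$ be the symmetric matrices with diagonal blocks $R_A,R_B$ and with off-diagonal block $0$ and $R_ALR_B$, respectively. By (4.3) and (4.1),
$$S_1\ge S_0/2,\qquad d_{TV}(N(0,S_0),N(0,S_1))\le3\mu.\tag{4.4}$$
It remains to pass from $R=R_{A\cup B}$ to $S_1$. We interpolate, as in the proof of the normal comparison inequality.

For $0<s\le1/2$, let $\Sigma_s=(1-2s)R+2sS_1$. The matrix $\Sigma_s-sS_0$ is nonnegative definite and has diagonal entries $1-s$. Let $U$ be a centered Gaussian vector with this covariance. For a cell function $\Phi$ on $\mathbf R^{A\cup B}$ with $|\Phi|\le1$, the heat equation and (4.2) give
$$\frac d{ds}\int\Phi\,dN(0,\Sigma_s)=-2E\langle R_AL+LR_B+L,\,M\rangle,\tag{4.5}$$
where the inner product is the Hilbert–Schmidt one and
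$$M_{ij}=\partial_i\partial_j(P_s^A\otimes P_s^B)\Phi(U),\qquad i\in A,\ j\in B.$$
Here $P_s^A$ and $P_s^B$ are the operators of Section 3 for $V=A$ and $V=B$.

Let $\Omega_A$ and $\Omega_B$ be the diagonal matrices of the weights $\omega_i$ at $w=U$. Give the cell functions on $\mathbf R^A$ the Hilbert norm $(P_s^A(\Psi^2)(U_A))^{1/2}$. By Lemma 3.4, the maps
$$\Psi\mapsto R_A^{1/2}\nabla P_s^A\Psi(U_A),\qquad\Psi\mapsto\Omega_A^{-1/2}\nabla P_s^A\Psi(U_A)$$
have norm at most $Cs^{-1/2}$. The same holds for $B$. The function $\Phi$ has norm at most 1 in the tensor product of the two spaces. Therefore
$$\|R_A^{1/2}M\Omega_B^{-1/2}\|_2+\|\Omega_A^{-1/2}MR_B^{1/2}\|_2+\|\Omega_A^{-1/2}M\Omega_B^{-1/2}\|_2\le C/s,$$
and the absolute value of (4.5) is at most
$$\frac CsE\Big[\|R_A^{1/2}L\Omega_B^{1/2}\|_2+\|\Omega_A^{1/2}LR_B^{1/2}\|_2+\|\Omega_A^{1/2}L\Omega_B^{1/2}\|_2\Big].$$

By (3.3), $\omega_i\le C$ and
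$$E\omega_i=(3\pi s)^{1/2}\sum_\tau\phi_{1+s/2}(\tau)\le C\sqrt s.$$
Together with (4.3), this bounds (4.5) in absolute value by $C\mu s^{-3/4}$. Integrating over $s$ and using (4.4) completes the proof. □

From now on, constants may also depend on the function $\psi$ of (2.1). If $\psi$ has infinitely many jumps, the results of Section 3 are applied to centered indicators that keep finitely many of them. The resulting variance bounds pass to the limit by bounded convergence.

PROOF OF THEOREM 1.2. (a) If $1+f=|P|^2e^h$ as in (1.2), then $|P|^{-2}\le e^h$ is integrable, so $P$ has no zeros. Hence $(X_j^+)$ is $\rho$-mixing if and only if $\log(1+f)\in\mathrm{VMO}$. Sufficiency now follows from (1.4).

For necessity, write $S_u=\sum_ju_j\psi(X_j)$ for finitely supported $u$. Let $\rho_\psi(n)$ be the supremum of the correlations between $S_u$ and $S_v$, with $u$ supported in $(-\infty,0]$ and $v$ in $[n,\infty)$. We use only that $\rho_\psi(n)\to0$.

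The Gaussian sequence with covariances (2.1) is then $\rho$-mixing. By (1.2), its spectral density is in $L^2$. This density dominates $J_1^2f$, so $\sum r(k)^2<\infty$. Consequently $\operatorname{Var}S_u\le C\langle u,(I+R)u\rangle$. If $\langle u,(I+R)u\rangle=\langle v,(I+R)v\rangle=1$, then (2.1) gives
$$J_1^2|\langle u,Rv\rangle|\le C\rho_\psi(n)+\sum_{k\ge n}r(k)^2\to0.$$
Thus $(X_j^+)$ is $\rho$-mixing.

(b) It suffices to show that strong mixing implies $\rho_\psi(n)\to0$. Let $\operatorname{Var}S_u=1$. For this functional $g(1)=J_1u$, so Theorem 3.1 gives $|u|^2\le C$. For $Q\ge m$, the Hermite terms of order greater than $Q$ in $S_u$ have total variance at most
$$|u|^2\sum_k|r(k)|^m\sum_{q>Q}\frac{J_q^2}{q!}.$$
This tends to 0 as $Q\to\infty$, uniformly in $u$. The remaining terms form a polynomial of degree at most $Q$, whose $L^4$ norm is at most $3^{Q/2}$ by hypercontractivity.

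The variables $S_u^2$ are therefore uniformly integrable. Truncate $S_u$ and $S_v$ at level $t$. The truncated variables have covariance at most $4t^2\alpha(n)$ in absolute value, and the truncation error tends to 0 uniformly as $t\to\infty$. Hence $\rho_\psi(n)\to0$.

(c) Sufficiency follows from (1.5). For necessity, take $n$ so large that $|r(k)|\le J_1^2/2$ for $k\ge n$. Let $A\subset(-\infty,0]$ and $B\subset[n,\infty)$ be finite, and put
$$\delta=\|R_{AB}\|_2,\qquad\Phi(x)=\sum_{i\in A,\,j\in B}r(i-j)\psi(x_i)\psi(x_j).$$
By (2.1), the mean $\nu$ of $\Phi$ under the joint law satisfies $\nu\ge J_1^2\delta^2/2$.

If $(U_j)$ is a Gaussian vector with correlation matrix $\Gamma$, then
$$\operatorname{Var}\sum_jh_j(U_j)\le\|\Gamma\|\sum_j\operatorname{Var}h_j(U_j).\tag{4.6}$$
This follows from the Hermite expansion, because the entrywise powers of $\Gamma$ have norm at most $\|\Gamma\|$. Since $f$ is bounded, $\Phi$ has mean 0 and variance at most $C\delta^2$ under the product of the laws of $X_A$ and $X_B$.

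We claim that the same variance bound holds under the joint law. By Lemma 3.1, (3.3) and the Cauchy–Schwarz inequality,
$$Eg_i(s)^2\le Cs^{-1/2}\sum_\tau\phi_1(\tau)E[(D_{i,\tau}\Phi)^2\mid X_i=\tau].$$
For $i\in A$ we have $D_{i,\tau}\Phi=\pm\sum_{j\in B}r(i-j)\psi(x_j)$. Given $X_i=\tau$, the vector $X_B$ has covariance at most $R_B$ and variances at least $\gamma$, so (4.6) applies with $\|\Gamma\|\le C$. Comparing $N(r\tau,1-r^2)$ with $N(0,1)$ in total variation also gives
$$|E[\psi(X_j)\mid X_i=\tau]|\le C(1+|\tau|)|r(i-j)|.$$
As $\sum r(k)^2<\infty$, we conclude that
$$E[(D_{i,\tau}\Phi)^2\mid X_i=\tau]\le C(1+\tau^2)\sum_{j\in B}r(i-j)^2.$$
The case $i\in B$ is symmetric. Thus $e(s)\le Cs^{-1/2}\delta^2$, and the claim follows from (3.1).

Integrate $\Phi$ against the difference of the two laws of $(Y_A,Y_B)$. The Cauchy–Schwarz inequality gives
$$\nu^2\le2\beta(Y_A,Y_B)(\nu^2+C\delta^2).$$
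Hence $\beta(n)\ge c\min(1,\delta^2)$ with $c>0$ independent of $n$. As $A$ and $B$ exhaust the half-lines, $\delta^2$ increases to $\sum_{k\ge n}(k-n+1)r(k)^2$. If $\sum kr(k)^2=\infty$, then $\beta(n)\ge c$ for all large $n$. □

**5. Proof of Theorem 1.3.** By self-similarity, the sums of the $X_j$ over $(-n,0]$ and $(n,2n]$ have correlation $r(2)\ne0$ for every $n$. Thus $(X_j)$ is not strongly mixing, which settles the essentially injective case. Assume now that $G$ is not essentially injective. Constants may depend on $G$ and $H$.

*The dual sequence.* The spectral density is
$$f(\lambda)=c_H(1-\cos\lambda)\sum_{k\in\mathbf Z}|\lambda+2\pi k|^{-1-2H}.$$
It is bounded, and on $[-\pi,\pi]$ we have $1/f\le C|\lambda|^{2H-1}$ and $|(1/f)'|\le C|\lambda|^{2H-2}$. Let $q(k)$ be the Fourier coefficients of $1/f$. Splitting the integral at $|\lambda|=1/|k|$ and integrating by parts gives
$$|q(k)|\le C(1+|k|)^{-2H}.\tag{5.1}$$
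Jensen's inequality gives $q(0)>1$. Let $Z_j$ be the Gaussian variable corresponding to $e^{ij\lambda}/f$ in the spectral representation. Then
$$EZ_iZ_j=q(i-j),\qquad EZ_iX_j=1\{i=j\}.$$

For $j\ge1$ put $m_j=E[X_j\mid X_i,\,i\le0]$ and $X_j^0=X_j-m_j$. The $X_j^0$ are independent of $(X_i)_{i\le0}$, and $EZ_iX_j^0=1\{i=j\}$ for $i,j\ge1$. The moving average representation of Mandelbrot and Van Ness (1968) gives
$$Em_j^2\le C\int_0^\infty\big((j+u)^{H-1/2}-(j-1+u)^{H-1/2}\big)^2du\le Cj^{2H-2}.\tag{5.2}$$

*Reduction to shifts.* Let $B=[n,N]$ with $n$ large. For $\eta\in\mathbf R^B$, let $\mu_\eta$ be the law of $(G(X_j^0+\eta_j))_{j\in B}$. We will show that
$$d_{TV}(\mu_\eta,\mu_0)^2\le C\sum_{i,j\in B}|\eta_i\eta_j|(1+|i-j|)^{-4H}.\tag{5.3}$$

Given $(X_i)_{i\le0}$, the law of $Y_B$ is $\mu_m$, where $m=(m_j)_{j\in B}$. Hence $\beta(n)\le2\sup_NEd_{TV}(\mu_m,\mu_0)$. By (5.2) and (5.3),
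$$\beta(n)^2\le C\sum_{i,j\ge n}(ij)^{H-1}(1+|i-j|)^{-4H}.$$
For fixed $i$, the terms with $j>2i$ sum to $O(i^{-1-2H})$. Those with $i\le j\le2i$ sum to $O((i^{2H-2}+i^{-1-2H})\log i)$. The double series thus converges, and $\beta(n)\to0$.

*Proof of* (5.3). We may assume $\max|\eta_j|\le1$, since otherwise the sum in (5.3) exceeds 1. For $0\le t\le1$ put $U_j=X_j^0+t\eta_j$. Let $\Phi$ be a fixed Borel function bounded by 1, evaluated at $(G(U_j))_{j\in B}$. The Cameron–Martin formula gives
$$\frac d{dt}E\Phi=E\Big[\Phi\sum_j\eta_jZ_j\Big].\tag{5.4}$$
We shall approximate the sum by a nonlinear functional that is orthogonal to $\Phi$. This is the reduction principle of Taqqu (1975), used in the reverse direction.

Put
$$M_j=U_j-Z_j/q(0),\qquad S_j=Z_j-E[Z_j\mid G(U_j),M_j].$$
The variable $Z_j$ is independent of $(M_j,(U_i)_{i\ne j})$. The conditional expectation is therefore unchanged if we also condition on $(U_i)_{i\ne j}$. It follows that
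$$E\Phi S_j=ES_j=EM_jS_j=0,\qquad EZ_jS_j=ES_j^2.\tag{5.5}$$

Next we bound $ES_j^2$ from below. Given $M_j=y$, the law of $U_j$ is $N(y,1/q(0))$. For $|y|\le3$ it dominates a fixed positive multiple of $\nu=N(0,1/(2q(0)))$. Also $P(|M_j|\le3)\ge3/4$ by Chebyshev's inequality. Hence
$$ES_j^2\ge c\min_h\int(u-h(G(u)))^2\,\nu(du).\tag{5.6}$$
The minimum over Borel functions $h$ is attained by a conditional expectation. It is positive because $G$ is not essentially injective.

Now set
$$V_j=Z_j-\frac{q(0)}{ES_j^2}S_j.$$
By (5.5), we may replace $Z_j$ by $V_j$ in (5.4). By (5.6), $EV_j^2\le C$. Moreover, $V_j$ is a function of the Gaussian pair $(X_j^0,Z_j)$ and is orthogonal to all affine functions of that pair. A Hermite expansion in canonical coordinates therefore gives
$$|EV_iV_j|\le C\varrho_{ij}^2,$$
where $\varrho_{ij}$ is the largest canonical correlation between the $i$th and $j$th pairs [compare Arcones (1994), Lemma 1].

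The covariance matrix of $(X_j^0,Z_j)$ has bounded entries and determinant $q(0)(1-Em_j^2)-1$. For large $n$ this is bounded away from 0. Thus, for $i\ne j$,
$$\varrho_{ij}\le C\big(|q(i-j)|+|EX_i^0X_j^0|\big).$$
The covariance matrix of $X_B^0$ is at most $R_B$, so $\sum_j(EX_i^0X_j^0)^2\le(\sup f)^2$. Together with (5.1), this yields
$$E\Big(\sum_j\eta_jV_j\Big)^2\le C\sum_{i,j}|\eta_i\eta_j|(1+|i-j|)^{-4H},$$
uniformly in $t$. Integrating (5.4) over $0\le t\le1$ proves (5.3). □
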